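# Characterizing Quantile Independence with a Single Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why does a restriction on the quantiles of an unobservable given treatment amount to a restriction on average treatment probabilities given the unobservable? Masten and Poirier (2018a) proved this equivalence, which they call the average value characterization. I give a shorter proof, based on one identity for the integral of the centered latent propensity score. Quantile independence says that this integral vanishes on a set. The average value constraint says that it is constant on the same set together with two endpoints, where it always vanishes. The proof uses no lemmas and delivers both implications at once. The same identity covers discrete and continuous treatments, and it shows that continuity of the unobservable is not needed.

## 1 Introduction

Quantile independence restricts the distribution of an unobservable $U$ given a treatment $X$. Models of selection describe the reverse conditional distribution, that of $X$ given $U$. The main theorem of Masten and Poirier (2018a), henceforth MP, translates exactly between the two. For binary $X$, a collection of quantile independence conditions holds precisely when the treatment probability given $U$ averages to $\mathbb P(X=1)$ over each interval cut out by those quantiles.

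This paper gives a simpler proof of that theorem. MP's proof is elementary, but it has four components. They deduce the binary case from their theorem 3 on discrete treatments, whose proof consists of:

1. a lemma expressing $\mathbb P(X=x\mid U\in[t_1,t_2])$ as an average (their lemma 2);
2. a lemma, proved by contradiction, that the conditional cdfs of $U$ are continuous (their lemma 3);
3. a Bayes' rule calculation for necessity;
4. a second Bayes' rule calculation for sufficiency.

I replace all four with one identity. The saving comes from never conditioning on an interval. Conditioning on $[t_1,t_2]$ introduces a ratio that must be inverted in each direction, and a left endpoint at which atoms must be ruled out. Working with the events $\{U\le t\}$ avoids both.

Section 2 treats binary $X$, which is the main theorem. Section 3 treats continuous and discrete $X$. The theorems carry the same numbers as in MP, and appendix A contains the proofs.

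### Related Literature

The three theorems are due to MP, whose paper grew out of Masten and Poirier (2016). Masten and Poirier (2022) supersedes MP and states the binary result for potential outcomes, without a uniform normalization. Proposition 1 below covers that statement. My comparison of proofs is with the one printed in MP. I have not examined the proof appendices of the 2016 and 2022 papers, and I know of no shorter proof than the one given here.

The function $G$ used below is not new. The closest precedent is MP itself, where it appears as $f$ in the proof of corollary 1, after the characterization has been established. MP's lemma 4, taken from Masten and Poirier (2018b), also writes a conditional cdf as an integral of the latent propensity score, and is used there to derive bounds. My observation is that this function proves the characterization itself.

Up to sign, $G$ is also the quantile covariance of Li, Li, and Tsai (2015). They note that a conditional quantile is free of $X$ exactly when the corresponding exceedance indicator is independent of $X$. More generally, integrating a regression function over half-lines is a standard device, used in specification testing (Stute 1997) and in the study of concentration curves (Yitzhaki and Schechtman 2013). The proofs below invoke no result from any of these works.

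## 2 Binary Treatments

### 2.1 The Quantile Independence Assumptions

Following MP, call $U$ *$\mathcal T$-independent* of $X$ when

$$
F_{U\mid X}(t\mid x)=F_U(t)\qquad\text{for every } t\in\mathcal T \text{ and } x\in\operatorname{supp}(X). \tag{1}
$$

Except in proposition 1, I adopt their normalization of a continuously distributed unobservable, $U\sim\text{Unif}[0,1]$. Then $F_U(t)=t$ on $[0,1]$, and $\mathcal T$ is an arbitrary subset of $[0,1]$.

In this section $X\in\{0,1\}$ and $\pi=\mathbb P(X=1)$. The *latent propensity score* is $p(u)=\mathbb P(X=1\mid U=u)$. By the definition of conditional probability, it satisfies $\mathbb P(X=1,U\in A)=\int_A p(u)\,du$ for Borel sets $A\subseteq[0,1]$.

### 2.2 The Characterization

**Theorem 1** (Average value characterization). Let $U\sim\text{Unif}[0,1]$, and let $X$ be binary with $0<\pi<1$. Then $\mathcal T$-independence of $U$ from $X$ is equivalent to

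$$
\frac1{t_2-t_1}\int_{t_1}^{t_2}p(u)\,du=\pi\qquad\text{for every pair } t_1<t_2 \text{ in } \mathcal T\cup\{0,1\}. \tag{2}
$$

The proof reads both conditions off the graph of

$$
G(t)=\int_0^t\big(p(u)-\pi\big)\,du .
$$

The height of the graph at $t$ measures the failure of (1) at $t$. The slope of the chord from $t_1$ to $t_2$ measures the failure of (2) on $[t_1,t_2]$. The graph starts and ends at height zero, so the heights on $\mathcal T$ are all zero exactly when the chords are all horizontal.

For example, let $p(u)=|2u-1|$, so that $\pi=1/2$. Then $G(t)=t(\frac12-t)$ on $[0,\frac12]$ and $G(t)=(t-\frac12)(t-1)$ on $[\frac12,1]$. The only interior zero is $1/2$. Hence median independence holds, and it fails at every other quantile in $(0,1)$.

### 2.3 Dropping the Normalization

The argument does not depend on the distribution of $U$, provided the intervals are half-open.

**Proposition 1.** Let $U$ be any real random variable, let $\mathcal T\subseteq\mathbb R$, and let $X$ be binary with $0<\pi<1$. Then $\mathcal T$-independence of $U$ from $X$ is equivalent to

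$$
\mathbb E\big[(p(U)-\pi)\,\mathbf 1(t_1<U\le t_2)\big]=0\qquad\text{for every pair } t_1<t_2 \text{ in } \mathcal T\cup\{-\infty,\infty\}. \tag{3}
$$

Suppose in addition that $U$ has no atoms and that its support is an interval containing $\mathcal T$, with possibly infinite endpoints $\underline u$ and $\overline u$. Then $\underline u$ and $\overline u$ can replace $-\infty$ and $\infty$ in (3), because $U$ lies between them almost surely. Each resulting interval has positive probability, so (3) becomes $\mathbb E[p(U)\mid U\in(t_1,t_2)]=\pi$. This is theorem 1 of Masten and Poirier (2022).

## 3 Continuous and Discrete Treatments

When $X$ is continuous, $F_{U\mid X}(\cdot\mid x)$ is determined only outside a null set of values $x$. I therefore read (1) as holding, for each $t\in\mathcal T$, at $P_X$-almost every $x$, where $P_X$ is the law of $X$. Nothing is lost by this reading: lemma 1 in the appendix produces one version of the conditional cdf that satisfies (1) at every $t\in\mathcal T$ and every $x$.

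**Theorem 2** (Average value characterization). Let $U\sim\text{Unif}[0,1]$, and let $X$ be any real random variable. Then $\mathcal T$-independence of $U$ from $X$ is equivalent to

$$
\frac1{t_2-t_1}\int_{t_1}^{t_2}\mathbb P(X>x\mid U=u)\,du=\mathbb P(X>x) \tag{4}
$$

holding for every $x\in\operatorname{supp}(X)$ and every pair $t_1<t_2$ in $\mathcal T\cup\{0,1\}$.

MP state this for continuous $X$ and prove it by applying their discrete result to each indicator $\mathbf 1(X>x)$. One must then pass from the indicators back to $X$. They leave this routine step implicit, and I write it out.

**Theorem 3** (Average value characterization). Let $U\sim\text{Unif}[0,1]$, and let $X$ take values $x_1,\dots,x_K$ with probabilities $\pi_1,\dots,\pi_K>0$. Then $\mathcal T$-independence of $U$ from $X$ is equivalent to

$$
\frac1{t_2-t_1}\int_{t_1}^{t_2}\mathbb P(X=x_k\mid U=u)\,du=\pi_k \tag{5}
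$$

holding for every $k$ and every pair $t_1<t_2$ in $\mathcal T\cup\{0,1\}$.

## 4 Conclusion

Quantile independence and the average value constraint are two descriptions of the function $G(t)=\operatorname{cov}(X,\mathbf 1(U\le t))$. Conditioning on $X$ expresses $G$ through the conditional cdfs of $U$. Conditioning on $U$ expresses it through the latent propensity score. Equating the two expressions gives the characterization for a binary treatment, and replacing $X$ by indicators of its values or upper tails gives the other cases.

## References

Li, G., Y. Li, and C.-L. Tsai (2015): "Quantile correlations and quantile autoregressive modeling," *Journal of the American Statistical Association*, 110, 246–261. arXiv:1209.6487.

Masten, M. A. and A. Poirier (2016): "Partial independence in nonseparable models," cemmap Working Paper CWP26/16.

Masten, M. A. and A. Poirier (2018a): "Interpreting quantile independence," arXiv:1804.10957.

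Masten, M. A. and A. Poirier (2018b): "Identification of treatment effects under conditional partial independence," *Econometrica*, 86, 317–351.

Masten, M. A. and A. Poirier (2022): "Choosing exogeneity assumptions in potential outcome models," arXiv:2205.02288.

Stute, W. (1997): "Nonparametric model checks for regression," *Annals of Statistics*, 25, 613–641.

Yitzhaki, S. and E. Schechtman (2013): *The Gini Methodology: A Primer on a Statistical Methodology*, Springer.

## A Proofs

### Proofs for section 2

**Proof of theorem 1.** For $t\in[0,1]$, the integral $\int_0^t p(u)\,du$ is $\mathbb P(X=1,U\le t)$. This probability equals both $\pi F_{U\mid X}(t\mid1)$ and $t-(1-\pi)F_{U\mid X}(t\mid0)$. Subtracting $\pi t$ gives

$$
G(t)=\int_0^t\big(p(u)-\pi\big)\,du=\pi\big[F_{U\mid X}(t\mid1)-t\big]=(1-\pi)\big[t-F_{U\mid X}(t\mid0)\big]. \tag{6}
$$

By the last two expressions, $\mathcal T$-independence says that $G$ vanishes on $\mathcal T$. By the integral expression, (2) says that $G$ is constant on $\mathcal T\cup\{0,1\}$. These statements are the same, because $G(0)=G(1)=0$. ∎

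**Proof of proposition 1.** For $t\in[-\infty,\infty]$, let $G(t)=\mathbb E[(p(U)-\pi)\mathbf 1(U\le t)]$. Then $G(t)=\mathbb P(X=1,U\le t)-\pi F_U(t)$, so as in (6),

$$
G(t)=\pi\big[F_{U\mid X}(t\mid1)-F_U(t)\big]=(1-\pi)\big[F_U(t)-F_{U\mid X}(t\mid0)\big].
$$

Thus (1) says that $G$ vanishes on $\mathcal T$. The expectation in (3) is $G(t_2)-G(t_1)$, so (3) says that $G$ is constant on $\mathcal T\cup\{-\infty,\infty\}$. The result follows from $G(-\infty)=G(\infty)=0$. ∎

### Proofs for section 3

**Proof of theorem 2.** For $x\in\mathbb R$ and $t\in[0,1]$, let $G_x(t)=\mathbb P(X>x,U\le t)-t\,\mathbb P(X>x)$. Conditioning first on $U$ and then on $X$ gives

$$
G_x(t)=\int_0^t\big[\mathbb P(X>x\mid U=u)-\mathbb P(X>x)\big]\,du=\int_{(x,\infty)}\big[F_{U\mid X}(t\mid z)-t\big]\,dP_X(z). \tag{7}
$$

Since $G_x(0)=G_x(1)=0$, the first integral shows that the average value condition holds exactly when $G_x(t)=0$ for all $t\in\mathcal T$ and $x\in\operatorname{supp}(X)$. The second integral shows that $\mathcal T$-independence implies this.

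Conversely, fix $t\in\mathcal T$ and suppose $G_x(t)=0$ for all $x\in\operatorname{supp}(X)$. Take any $x\in\mathbb R$. If the closed set $\operatorname{supp}(X)\cap(-\infty,x]$ is empty, then $X>x$ almost surely and $G_x(t)=t-t=0$. Otherwise it has a largest point $x'$, the events $\{X>x\}$ and $\{X>x'\}$ differ by a null set, and $G_x(t)=G_{x'}(t)=0$.

By (7), the finite measures $F_{U\mid X}(t\mid z)\,dP_X(z)$ and $t\,dP_X(z)$ therefore agree on every half-line $(x,\infty)$. A finite Borel measure on $\mathbb R$ is determined by its values on these half-lines. So the two measures coincide, and $F_{U\mid X}(t\mid z)=t$ for $P_X$-almost every $z$. ∎

**Proof of theorem 3.** For each $k$, writing $\mathbb P(X=x_k,U\le t)$ in two ways gives

$$
G_k(t):=\int_0^t\big[\mathbb P(X=x_k\mid U=u)-\pi_k\big]\,du=\pi_k\big[F_{U\mid X}(t\mid x_k)-t\big].
$$

Thus (1) says that each $G_k$ vanishes on $\mathcal T$, and (5) says that each $G_k$ is constant on $\mathcal T\cup\{0,1\}$. The result follows from $G_k(0)=G_k(1)=0$. ∎

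The last result only justifies the convention on null sets in section 3. None of the proofs above uses it.

**Lemma 1.** Suppose that for each $t\in\mathcal T\subseteq[0,1]$ we have $F_{U\mid X}(t\mid x)=t$ for $P_X$-almost every $x$. Then some version of the conditional cdf satisfies this equality for all $t\in\mathcal T$ and all $x$.

**Proof of lemma 1.** Form a set $D\subseteq\mathcal T$ as follows. Choose one point of $\mathcal T$ from each open interval with rational endpoints that meets $\mathcal T$. Then add every $t\in\mathcal T$ for which some interval $(t,t+\varepsilon)$ misses $\mathcal T$. These last intervals are disjoint for distinct $t$, so $D$ is countable. By construction, each point of $\mathcal T\setminus D$ is a limit from the right of points of $D$.

Since $D$ is countable, there is a Borel $P_X$-null set $N$ such that $F_{U\mid X}(d\mid x)=d$ for all $d\in D$ and $x\notin N$. Right-continuity of each cdf extends the equality from $D$ to $\mathcal T$. For $x\in N$, redefine $F_{U\mid X}(\cdot\mid x)$ to be the uniform cdf. ∎
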